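# OPTIMAL DESIGN PRECONDITIONERS FOR APPROXIMATE NULLSPACE ITERATIONS IN POISSON CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the design preconditioner can achieve in the approximate nullspace iteration of Ito, Kunisch, Schulz and Gherman when the solver accuracy is fixed. The problem is distributed Poisson control on a cube, discretized by finite differences with mesh size $h$, with regularization parameter $\mu\to0$. The forward and adjoint solvers contract the energy norm by a fixed factor $\varepsilon\in(0,1)$. For $h\le\mu^{1/4}$, the best worst-case rate with a symmetric preconditioner is $1-\Theta(\sqrt\mu)$, even if the preconditioner is adapted to the solver. For $h\le\mu$, we construct a nonsymmetric preconditioner with rate at most $1-\exp(-3\sqrt{\log(1/\mu)})$ for all such solvers. This is optimal up to the constant in the exponent: no preconditioner chosen independently of the solver guarantees a rate below $1-\exp(-\frac15\sqrt{\log(1/\mu)})$. The bounds extend to stationary linear design updates with memory, for which the construction works on every mesh.

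**Key words.** KKT systems, approximate reduced SQP methods, one-shot methods, nonsymmetric preconditioners, lower bounds.

**AMS subject classifications.** 65F10, 65F08, 65K05, 90C20, 93C20.

**1. Introduction.** Our subject is the iterative solution of the quadratic program

$$\min_{x,p}\ \tfrac12x^\top H_xx+\tfrac12p^\top H_pp+f_x^\top x+f_p^\top p\qquad\text{s.t. } C_xx+C_pp+f_\lambda=0 \tag{1.1}$$

with state $x$ and design $p$. Given approximations $A_f$ of $C_x$ and $A_a$ of $C_x^\top$, and a real invertible design preconditioner $B$, the approximate nullspace iteration of [IKSG] reads

$$\begin{aligned}
\lambda^{k+1}&=\lambda^k-A_a^{-1}(H_xx^k+C_x^\top\lambda^k+f_x),\\
p^{k+1}&=p^k-B^{-1}(H_pp^k+C_p^\top\lambda^{k+1}+f_p),\\
x^{k+1}&=x^k-A_f^{-1}(C_xx^k+C_pp^{k+1}+f_\lambda).
\end{aligned}\tag{1.2}$$

Its rate $\rho_{It}$ is the spectral radius of $M=I-R^{-1}K$, where

$$R=\begin{bmatrix}0&0&A_a\\0&B&C_p^\top\\A_f&C_p&0\end{bmatrix},\qquad K=\begin{bmatrix}H_x&0&C_x^\top\\0&H_p&C_p^\top\\C_x&C_p&0\end{bmatrix}.$$

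The convergence theorems of [IKSG] require the errors of $A_f$, $A_a$ and $B$ to lie below a problem-dependent threshold. That paper discusses three candidates for $B$, namely $H_p$ and

$$S=H_p+C_p^\top C_x^{-\top}H_xC_x^{-1}C_p,\qquad S_A=H_p+C_p^\top A_a^{-1}H_xA_f^{-1}C_p,$$

and recommends $S_A$. All three are symmetric if $A_a=A_f^\top$. It also reports that the threshold is restrictive for optimal control problems. We therefore fix the solver accuracy and ask what rate the best $B$ can guarantee.

We study this question for the test problem of [IKSG, section 5], distributed control of the Poisson equation, on $(0,1)^d$. After scaling the objective, its data are

$$H_x=I,\qquad H_p=\mu I,\qquad C_x=C,\qquad C_p=-I. \tag{1.3}$$

Here $C\in\mathbb R^{n\times n}$ is the $(2d+1)$-point Dirichlet discretization of $-\Delta$, and $1/h\ge2$ is an integer. A solver $A$ has *accuracy* $\varepsilon$ if $\|I-A^{-1}C\|_C\le\varepsilon$ in the energy norm. For symmetric positive definite (SPD) $A$ this means $\rho(I-A^{-1}C)\le\varepsilon$, the measure used in [IKSG, corollary 2.4]. Put

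$$\rho_\varepsilon(B):=\max\{\rho_{It}: A_f,\ A_a\text{ have accuracy }\varepsilon\},\qquad L:=\log(1/\mu).$$

For fixed $d$ and $\varepsilon\in(0,1)$, sufficiently small $\mu$ and $h\le\mu$, we prove

$$\sup_{B=B^\top}\big(1-\rho_\varepsilon(B)\big)=(1+o(1))\,\frac{d\pi^2(1-\varepsilon^2)^2}{\varepsilon^2}\sqrt\mu, \tag{1.4}$$

$$e^{-3\sqrt L}\ \le\ \sup_{B}\big(1-\rho_\varepsilon(B)\big)\ \le\ e^{-\sqrt L/5}. \tag{1.5}$$

Thus symmetric preconditioners need order $\mu^{-1/2}$ iterations per digit in the worst case. Nonsymmetric ones can do with fewer than any power of $1/\mu$, but a fixed $B$ always needs more than any power of $\log(1/\mu)$. Only the left inequality in (1.5) uses $h\le\mu$; for the rest, $h\le\mu^{1/4}$ suffices. The slow examples have $A_f=A_a$ SPD. In (1.4) a single solver is slow for all symmetric $B$, so that solver-dependent choices such as $S_A$ are covered.

The closest earlier work concerns one-shot methods. Griewank [Gri06] reduced their spectrum to a rational eigenvalue problem in the design space and obtained a necessary condition on the preconditioner from the eigenvalue $-1$. Lemmas 2.1 and 2.2 build on these ideas. Sufficient conditions are given in [HG11] for symmetric preconditioners and in [BHV22, BHV24] for scalar step sizes, with necessary conditions for scalar problems in [BHV22]. A related method with surrogate constraints is analysed in [SSW20]. The underlying difficulty, that spectral equivalence is lost under squaring, goes back to [BP86]. The $\mu$-robust preconditioners of [SZ07, PW12] work with solvers for a shifted, $\mu$-dependent operator and are not of the form considered here. We know of no earlier lower bound for this problem that covers all $B$, and of no separation such as that between (1.4) and (1.5).

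Several tools are borrowed from other fields. Lemma 2.3 is a small gain argument [Zam66]. Lemma 2.4 adapts the conformal mapping approach to gain margins [Tan80], which was applied to gradient methods in [UPS23]. The construction uses the maximally flat polynomials of [Her71]. That nonsymmetry on additional coordinates can act like momentum is familiar from lifted Markov chains [CLP99].

Section 2 derives necessary conditions and a sufficient condition for a given rate. Section 3 proves (1.4) and (1.5). Section 4 treats memory and coarse meshes, and section 5 gives an example with a classical solver.

**2. Convergence results.** In this section $C_x=C$ and $S$ are SPD, and $H_x,H_p$ are symmetric positive semidefinite. We use the variables $C^{1/2}x$, $S^{1/2}p$, $C^{1/2}\lambda$ and transform $R$ and $K$ by congruence. This preserves $\rho_{It}$ and the symmetry of $B$, $A_f$ and $A_a$. The data become

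$$C_x=I,\qquad H_x=H,\qquad C_p=-V,\qquad H_p=I-V^\top HV,\qquad S=I,$$

and $A_f^{-1}=I-G_f$, $A_a^{-1}=I-G_a$. From now on $\|\cdot\|$ is the Euclidean norm in these variables. Accuracy $\varepsilon$ means $\|G\|\le\varepsilon$, and SPD solvers correspond to symmetric $G$. We define

$$\begin{gathered}
E_f=(1-z)G_f(zI-G_f)^{-1},\qquad E_a=(1-z)G_a(zI-G_a)^{-1},\\
\Delta=E_aH+HE_f+E_aHE_f,\qquad T(z)=I+V^\top\Delta V,\\
\Lambda=((z-1)B+I)^{-1},\qquad W=V\Lambda V^\top .
\end{gathered}$$

The solvers enter only through $\Delta$, and $B$ enters only through $\Lambda$.

LEMMA 2.1. *If $z$ is not an eigenvalue of $G_f$ or $G_a$, then*

$$\det(zI-M)=\det(zI-G_f)\det(zI-G_a)\det(B^{-1})\det\big((z-1)B+T(z)\big).$$

*If $\Lambda$ exists at $z$, the last factor equals $\det(\Lambda^{-1})\det(I+W\Delta)$.*

**Proof.** We have

$$R(zI-M)=\begin{bmatrix}H&0&A_a(zI-G_a)\\0&(z-1)B+H_p&-zV^\top\\A_f(zI-G_f)&-zV&0\end{bmatrix}. \tag{2.1}$$

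Since $z(zI-G)^{-1}(I-G)=I+E$ for either solver, elimination of $x$ and $\lambda$ leaves

$$(z-1)B+H_p+V^\top(I+E_a)H(I+E_f)V=(z-1)B+T(z).$$

This gives the first formula up to a constant factor, which is fixed by letting $z\to\infty$. The second follows from $\det(I+XY)=\det(I+YX)$. $\square$

In particular, the nonzero eigenvalues of $M$ for exact solvers are those of $I-B^{-1}$. For symmetric preconditioners there is a necessary condition in which $B$ does not occur.

LEMMA 2.2. *Let $B$ and $G_f=G_a=G$ be symmetric, with $\|G\|\le\varepsilon<1$. If $\max\{\rho_{It},\varepsilon\}<z<1$, then*

$$(1-z)\,p^\top T(-1)p<2\,p^\top T(z)p\qquad\text{for all real }p\ne0. \tag{2.2}$$

**Proof.** With $w=1/z$ we have $E_f=E_a=(w-1)G(I-wG)^{-1}$. Hence $(1-w)B+wT(1/w)$ is symmetric and continuous on the real interval $|w|<1/\max\{\rho_{It},\varepsilon\}$. It equals $B$ at $w=0$ and is nonsingular elsewhere by lemma 2.1. It equals $I$ at $w=1$, so it is positive definite throughout. The values $w=-1$ and $w=1/z$ give $T(-1)\prec2B$ and $(1-z)B\prec T(z)$. $\square$

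The next lemma excludes eigenvalues for arbitrary $B$.

LEMMA 2.3. *Let $\|H\|\le1$, $e=\max\{\|E_f\|,\|E_a\|\}$ and $\tilde H=H-HWH$. If*

$$e\|WH\|\le\tfrac14,\qquad e\|HW\|\le\tfrac14,\qquad e^2\|W\|\|\tilde H\|\le\tfrac14, \tag{2.3}$$

*then $I+W\Delta$ is invertible and $\|(I+W\Delta)^{-1}\|\le4(1+e\|W\|)$.*

**Proof.** Let $(I+W\Delta)u=r$ and $y=H(I+E_f)u$. Then $\Delta u=HE_fu+E_ay$, and so

$$u=r-WHE_fu-WE_ay,\qquad y=Hr+\tilde HE_fu-HWE_ay .$$

It follows that $\frac34\|u\|\le\|r\|+e\|W\|\|y\|$ and $\frac34\|y\|\le\|r\|+e\|\tilde H\|\|u\|$. Eliminating $\|y\|$ gives $\frac5{16}\|u\|\le(\frac34+e\|W\|)\|r\|$. $\square$

We also need a partial converse. It must give information at complex points, although the solvers are real, symmetric and equal.

LEMMA 2.4. *Let $\frac12\le\rho<1$, and let $B$ satisfy $\rho_{It}\le\rho$ for all symmetric $G_f=G_a$ of norm at most $\varepsilon$. Then $W$ is a holomorphic function of $w=1/z$ in $|w|<1/\rho$, with $W=wVB^{-1}V^\top+O(w^2)$. For every real symmetric $G$ of rank at most four, and $F=GH+HG$,*

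$$|\operatorname{tr}(WF)|\le\Theta\|G\|,\qquad\big|\operatorname{tr}(WGHG)-\tfrac12\operatorname{tr}(WFWF)\big|\le\Theta^2\|G\|^2 \tag{2.4}$$

*holds in this disc for $w\neq1$, with*

$$\Theta=\frac{c_\varepsilon}{|1-w|\,(1-\rho|w|)}.$$

*The constant $c_\varepsilon\ge1$ depends only on $\varepsilon$.*

**Proof.** Exact solvers are admissible, so $\rho(I-B^{-1})\le\rho$. The first assertion follows from $\Lambda=w((1-w)B+wI)^{-1}$.

By homogeneity we may assume $\|G\|=\varepsilon$. Let $M_t$ be the iteration matrix for $G_f=G_a=tG$, and put

$$D(t,w)=\det(I-wM_t)/\det(I-wM_0).$$

Multiplying the first and third block rows of (2.1) by $I-tG$ produces a matrix that is affine in $t$, with a coefficient of $t$ of rank at most eight. Its determinant is $\pm\det B\,\det(zI-M_t)$. Thus $D$ is a polynomial of degree at most eight in $t$, with coefficients holomorphic in $w$, and we can write

$$D(t,w)=\prod_{j=1}^8\big(1-t\,s_j(w)\big).$$

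All $s_j$ vanish at $w=0$. By assumption $D(t,w)\ne0$ for $-1\le t\le1$, so the $s_j$ lie in the plane slit along $(-\infty,-1]$ and $[1,\infty)$.

The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the unit disc conformally onto this domain. Let $\zeta_j$ be the preimage of $s_j$. For real $\vartheta$, the symmetric sum

$$\sum_{j=1}^8\frac{1+e^{i\vartheta}\zeta_j(w)}{1-e^{i\vartheta}\zeta_j(w)}$$

is holomorphic in $w$ by the argument principle. Each term has positive real part, and the sum equals $8$ at $w=0$. Apply Harnack's inequality to its real part, with $\vartheta$ chosen so that $e^{i\vartheta}\zeta_j=|\zeta_j|$ for the given $w$ and $j$. This yields

$$|s_j|\le\frac{2|\zeta_j|}{1-|\zeta_j|^2}\le\frac{1+|\zeta_j|}{1-|\zeta_j|}\le\frac{16}{1-\rho|w|}.$$

For $k=1,2$, the coefficient of $t^k$ in $\log D$ is therefore at most an absolute constant times $(1-\rho|w|)^{-k}$ in modulus.

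For small $t$, lemma 2.1 gives $D=\det(I-wtG)^2\det(I+W\Delta)$. Since $|w|<2$ and $G$ has rank at most four, the same kind of bound holds for the coefficients of

$$\begin{aligned}
\log\det(I+W\Delta)={}&t(w-1)\operatorname{tr}(WF)+t^2w(w-1)\operatorname{tr}\big(W(G^2H+HG^2)\big)\\
&+t^2(w-1)^2\big[\operatorname{tr}(WGHG)-\tfrac12\operatorname{tr}(WFWF)\big]+O(t^3).
\end{aligned}$$

The coefficient of $t$ gives the first inequality in (2.4). That inequality, applied to $G^2$, bounds the second term on the right. The coefficient of $t^2$ then gives the second inequality. $\square$

**3. Application to optimal control.** We now turn to (1.3). The numbers $d$ and $\varepsilon\in(0,1)$ are fixed. Asymptotic statements refer to $\mu\to0$ and are uniform in the admitted $h$, $B$ and solvers.

The eigenvalues $\kappa_1\le\dots\le\kappa_n$ of $C$ are sums of $d$ numbers $\tau_i=4h^{-2}\sin^2(i\pi h/2)$, $1\le i<1/h$. These satisfy $4i^2\le\tau_i\le\pi^2i^2$, $\tau_{i+1}\le4\tau_i$ and $\sqrt{\tau_{i+1}}-\sqrt{\tau_i}\le\pi$. Every eigenvalue other than the largest can be increased by raising one index by one. Consequently

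$$4\le\kappa_1\le d\pi^2,\qquad\kappa_{i+1}\le4\kappa_i,\qquad2h^{-2}\le\kappa_n\le4dh^{-2}. \tag{3.1}$$

In an orthonormal eigenbasis $e_1,\dots,e_n$ of $C$ we have $H=\operatorname{diag}(1/\kappa_i)$ and $V=\operatorname{diag}(v_i)$, where

$$v_i^2=\frac{\kappa_i}{1+\mu\kappa_i^2}\le\frac1{2\sqrt\mu},\qquad\omega_i:=\frac{v_i^2}{\kappa_i}=\frac1{1+\mu\kappa_i^2},\qquad\frac{1-\omega_i}{\kappa_i}\le\sqrt\mu . \tag{3.2}$$

We start with symmetric preconditioners.

THEOREM 3.1. *Let $h\le\mu^{1/4}$ and $\eta_s=d\pi^2(1-\varepsilon^2)^2\varepsilon^{-2}\sqrt\mu$.*

(a) *There is an SPD solver $A_f=A_a$ of accuracy $\varepsilon$ for which every symmetric $B$ gives $\rho_{It}\ge1-(1+o(1))\eta_s$.*

(b) *A suitable multiple $B$ of $S$ satisfies $\rho_\varepsilon(B)\le1-(1-o(1))\eta_s$.*

**Proof.** The numbers $\sqrt{d\tau_i}$ start below $\pi\sqrt d$, increase in steps of at most $\pi\sqrt d$, and end above $\mu^{-1/4}$. Hence some eigenvalue equals $(1+o(1))\mu^{-1/2}$. Let $j$ maximize $v_j$, and put

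$$\chi^2=v_j^2/\kappa_1,\qquad\gamma=\varepsilon\chi/(1-\varepsilon^2).$$

Then $v_j^2\sim1/(2\sqrt\mu)$ and $\kappa_1\to d\pi^2$. So $1/(2\gamma^2)\sim\eta_s$, and $j\ne1$ for small $\mu$. Fix $\delta>0$; it tends to zero at the end.

(a) Take $G_f=G_a=\varepsilon(e_1e_j^\top+e_je_1^\top)$. Then

$$T_{jj}(z)=1-\omega_j+\omega_j\Big(\frac{z(z-\varepsilon^2)}{z^2-\varepsilon^2}\Big)^2+\chi^2\Big(\frac{\varepsilon z(1-z)}{z^2-\varepsilon^2}\Big)^2 .$$

Thus $T_{jj}(-1)\ge4\gamma^2$, while $T_{jj}(z)=1+O(\gamma^{-2})$ at $z=1-(1+\delta)/(2\gamma^2)$. For small $\mu$ this $z$ exceeds $\varepsilon$ and violates (2.2). Therefore $\rho_{It}\ge z$.

(b) In the variables of section 2, take $B=bI$ with $b=(2+\delta)\gamma^2$. Let $z$ be an eigenvalue of $M$ with $|z|\ge1-\gamma^{-2}$. By lemma 2.1 there is a complex unit vector $y$ such that $u=Vy$ satisfies

$$(z-1)b+1+u^*\Delta u=0,\qquad\|H^{1/2}u\|\le1,\qquad\|u\|\le v_j. \tag{3.3}$$

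The vector $q=G_f(zI-G_f)^{-1}u$ solves $zq=G_f(u+q)$, so $|z|\|q\|\le\varepsilon\|u+q\|$. Completing the square gives

$$\Big\|q-\frac{\varepsilon^2u}{|z|^2-\varepsilon^2}\Big\|\le\frac{\varepsilon|z|\|u\|}{|z|^2-\varepsilon^2},\qquad\|H^{1/2}q\|\le g:=\frac{\varepsilon^2+\varepsilon|z|\chi}{|z|^2-\varepsilon^2}\le(1+o(1))\frac{\gamma}{|z|}.$$

With $\xi=|z-1|$ we obtain $\|H^{1/2}E_fu\|\le\xi g$, and in the same way $\|H^{1/2}E_a^*u\|\le\xi g$. Hence

$$|(z-1)b+1|\le2\xi g+\xi^2g^2. \tag{3.4}$$

As $\xi\le1+|z|$, the right side is at most $(2+o(1))\gamma^2\xi$. The left side is at least $b\xi-1$, so $\xi=O(\gamma^{-2})$. The right side of (3.4) is then $O(\gamma^{-1})$, and $|z|\le1-(1-o(1))/b$. $\square$

To improve on this, we let each relevant mode of the design react on its own time scale, through a filter of high order. The highest modes of a fine mesh hardly influence the state. A nonsymmetric $B$ can use them to store the internal variables of the filters.

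THEOREM 3.2. *For sufficiently small $\mu$ and $h\le\mu$ there is a real invertible $B$ such that, for all $A_f,A_a$ of accuracy $\varepsilon$,*

$$\rho_{It}\le1-e^{-3\sqrt L},\qquad\|M^k\|\le\mu^{-2}\big(1-e^{-3\sqrt L}\big)^k\quad(k\ge0).$$

*In the original variables, the norm is that induced by $(\|x\|_C^2+\|p\|_S^2+\|\lambda\|_C^2)^{1/2}$.*

**Proof.** Put $N=\lceil\sqrt L/2\rceil\ge2$, $m=2N-1$ and $\Gamma=6^m$. Define

$$\theta_0=\frac{1-\varepsilon}{10\,\Gamma},\qquad\theta_i=\theta_0\max\{1,v_i^2\}^{-1/N},\qquad\eta=\tfrac12\theta_0\,\mu^{1/(2N)} .$$

Then $\eta\le\theta_i/2$ for all $i$, and $\log(1/\eta)\le(1+\log6)\sqrt L+O(1)\le3\sqrt L$. Throughout the proof $|z|\ge1-\eta$ and $\xi=|z-1|$. We may assume $\xi>0$, because $T(1)=I$ shows that $1$ is not an eigenvalue.

*Step 1: scalar filters.* Let $\ell_i=\theta_i/(z-1+\theta_i)$. The denominator has modulus at least $\theta_i/2$, and hence also at least $\xi/3$. Therefore

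$$|\ell_i|\le3\min\{1,\theta_i/\xi\},\qquad|1-\ell_i|\le3\min\{1,\xi/\theta_i\}.$$

Set $\varphi_i=\beta(\ell_i)$, where

$$\beta(\ell)=\sum_{k=N}^m\binom mk\ell^k(1-\ell)^{m-k}=:\sum_{k=1}^mb_k\ell^k .$$

Every term of the first sum contains the factor $\ell^N$. The terms with $k<N$ add up to $1-\beta$, and each contains $(1-\ell)^N$. With $\sigma=(\theta_0/\xi)^N$ this gives

$$|\varphi_i|\le\Gamma\min\Big\{1,\frac{\sigma}{\max\{1,v_i^2\}}\Big\},\qquad|1-\varphi_i|\le\Gamma\min\Big\{1,\frac{\max\{1,v_i^2\}}{\sigma}\Big\}. \tag{3.5}$$

*Step 2: the matrix $B$.* Let $Z$ be the $m\times m$ lower shift matrix, $\mathbf 1=(1,\dots,1)^\top$ and $\mathbf b=(b_1,\dots,b_m)^\top$. We have $\mathbf b^\top\mathbf 1=\beta(1)=1$ and $\|\mathbf b\|_1\le3^m$. Let the columns of $U_0$ be an orthonormal basis of $\mathbf b^\perp$, and put

$$U=[\,\mathbf 1\ \ U_0\,],\qquad U^{-1}=\begin{bmatrix}\mathbf b^\top\\U_0^\top(I-\mathbf 1\mathbf b^\top)\end{bmatrix},\qquad B_i=\theta_i^{-1}U^{-1}(I-Z)^{-1}U .$$

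Then

$$((z-1)B_i+I)^{-1}=U^{-1}\,\ell_i(I-\ell_iZ)^{-1}(I-Z)\,U .$$

The middle factor maps $\mathbf 1$ to $(\ell_i,\ell_i^2,\dots,\ell_i^m)^\top$. So the $(1,1)$ entry of this matrix is $\varphi_i$. Its norm is at most $e^{O(m)}$, since $Z^m=0$ and $|\ell_i|\le3$.

Call an index $i$ *active* if $\kappa_i\le\mu^{-7/4}$. There are at most $\mu^{-7d/8}$ active indices, whereas $n\ge(\mu^{-1}-1)^d$. We can therefore assign $m-1$ inactive indices to each active $i$, using none twice. On each resulting group, with $i$ listed first, let $B$ act as $B_i$. On the remaining coordinates let $B$ be the identity. Then $\Lambda$ exists, its restriction to the active rows and columns is $\operatorname{diag}(\varphi_i)$, and

$$\|\Lambda\|+\|B\|\le e^{O(\sqrt L)}=\mu^{-o(1)}.$$

*Step 3: verification of* (2.3). Let $P$ be the coordinate projection onto the active indices, and $P'=I-P$. Then

$$W=PWP+VP'\Lambda V+VP\Lambda P'V.$$

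We have $\|V\|\le\mu^{-1/4}$, $\|VP'\|\le\mu^{3/8}$ and $\|HP'\|\le\mu^{7/4}$. The norms of the last two terms thus add up to at most $\delta=\mu^{1/8-o(1)}$. Moreover $\|\tilde H-P\tilde HP\|\le\mu^{7/4}(1+\delta)\le\sqrt\mu$.

The active parts of $W$ and $\tilde H$ are diagonal, with entries

$$v_i^2\varphi_i\qquad\text{and}\qquad\frac{1-\omega_i}{\kappa_i}+\frac{\omega_i(1-\varphi_i)}{\kappa_i}.$$

From (3.2), (3.5) and $\max\{1,v_i^2\}\le\kappa_i$ we conclude

$$\begin{aligned}
\|WH\|,\ \|HW\|&\le\Gamma\min\{1,\sigma\}+\delta,\\
\|W\|&\le\Gamma\min\{\mu^{-1/2},\sigma\}+\delta,\\
\|\tilde H\|&\le2\sqrt\mu+\Gamma\min\{1,1/\sigma\}.
\end{aligned}$$

In particular $\|W\|\|\tilde H\|\le3\Gamma^2\min\{1,\sigma\}+3\Gamma\delta$.

The number $e$ of lemma 2.3 satisfies $e\le\xi/(|z|-\varepsilon)$. As $\eta\le(1-\varepsilon)/2$, this gives both $e\le2\xi/(1-\varepsilon)$ and $e\le4/(1-\varepsilon)$. Since $N\ge2$, we have $\xi^k\min\{1,\sigma\}\le\theta_0^k$ for $k=1,2$. Therefore

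$$e\|WH\|,\ e\|HW\|\le\frac{2\Gamma\theta_0}{1-\varepsilon}+o(1)=0.2+o(1),$$

$$e^2\|W\|\|\tilde H\|\le\frac{12\Gamma^2\theta_0^2}{(1-\varepsilon)^2}+o(1)=0.12+o(1).$$

By lemmas 2.3 and 2.1, $M$ has no eigenvalue with $|z|\ge1-\eta$.

*Step 4: powers.* On $|z|=1-\eta$, lemma 2.3 gives $\|(I+W\Delta)^{-1}\|\le\mu^{-1/2-o(1)}$. Hence

$$\big((z-1)B+T\big)^{-1}=\Lambda-\Lambda V^\top\Delta(I+W\Delta)^{-1}V\Lambda$$

has norm at most $\mu^{-1-o(1)}$. The $(x,\lambda)$ block of (2.1) has an inverse of norm $O(1)$. The coupling blocks and $R$ have norm $O(\mu^{-1/4})$. Block inversion yields $\|(zI-M)^{-1}\|\le\mu^{-7/4-o(1)}\le\mu^{-2}$. Cauchy's formula for $M^k$ completes the proof. $\square$

We now show that such a hierarchy of time scales is unavoidable. The first step says that wherever a pair of low modes responds weakly, much higher modes hardly respond at all. Pairs are needed to eliminate the skew-symmetric part of $W$.

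LEMMA 3.3. *Let the complex matrix $W$ satisfy (2.4) with some $\Theta\ge1$ for all real symmetric $G$ of rank at most four. Put $\Psi=H^{1/2}WH^{1/2}$ and $\Sigma=\frac12(\Psi+\Psi^\top)$. Then every $2\times2$ principal submatrix $\Sigma_{\mathcal I}$ has norm at most $\Theta$. Let $\mathcal I,\mathcal J$ be disjoint pairs of indices and $Q\ge1$, with $\kappa_j\ge Q\kappa_i$ for $i\in\mathcal I$, $j\in\mathcal J$. Then*

$$\|\Sigma_{\mathcal I}\|\le\tfrac12\quad\Longrightarrow\quad\|\Sigma_{\mathcal J}\|\le c_0\Theta^2/Q,$$

*where $c_0\ge1$ is an absolute constant.*

**Proof.** For $G=e_ie_i^\top$ we have $\operatorname{tr}(WF)=2\Sigma_{ii}$. For $G=e_ie_j^\top+e_je_i^\top$ with $i\neq j$ we have

$$\operatorname{tr}(WF)=2\big(\sqrt{\kappa_i/\kappa_j}+\sqrt{\kappa_j/\kappa_i}\big)\Sigma_{ij}.$$

So all entries of $\Sigma$ have modulus at most $\Theta/2$, which proves the first assertion.

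Let $f,g$ be real unit vectors supported on $\mathcal I$ and $\mathcal J$, respectively. Define

$$G_{ij}=G_{ji}=f_ig_j\frac{\sqrt{\kappa_i\kappa_j}}{\kappa_i+\kappa_j}\qquad(i\in\mathcal I,\ j\in\mathcal J),$$

with all other entries zero. Then $G$ has rank at most four and $\|G\|\le Q^{-1/2}$. With absolute implied constants,

$$H^{-1/2}FH^{-1/2}=fg^\top+gf^\top,\qquad\tilde G:=H^{1/2}GH^{-1/2}=fg^\top+O(1/Q).$$

The matrix $\tilde G^\top\tilde G$ is symmetric and supported on four indices. Hence

$$\begin{aligned}
\operatorname{tr}(WGHG)&=\operatorname{tr}(\Sigma\tilde G^\top\tilde G)=g^\top\Sigma g+O(\Theta/Q),\\
\tfrac12\operatorname{tr}(WFWF)&=(f^\top\Sigma f)(g^\top\Sigma g)+\tfrac14\big(\operatorname{tr}(WF)\big)^2+\tfrac14\big(f^\top(\Psi-\Psi^\top)g\big)^2 .
\end{aligned}$$

Fix $g$, and let $a\in\mathbb C^2$ be the restriction of $\frac12(\Psi-\Psi^\top)g$ to $\mathcal I$. Consider the complex symmetric matrix

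$$Y=(g^\top\Sigma g)(I-\Sigma_{\mathcal I})-aa^\top .$$

The two inequalities (2.4) show that $|f^\top Yf|=O(\Theta^2/Q)$ for all real unit $f$. The real and imaginary parts of $Y$ are symmetric, so $\|Y\|=O(\Theta^2/Q)$.

Now apply $Y$ to a complex unit vector $y$ with $a^\top y=0$. Since $\|(I-\Sigma_{\mathcal I})y\|\ge\frac12$, we get $|g^\top\Sigma g|=O(\Theta^2/Q)$. This holds for every real unit $g$ supported on $\mathcal J$. Splitting $\Sigma_{\mathcal J}$ into real and imaginary parts gives the result. $\square$

THEOREM 3.4. *Let $\mu$ be sufficiently small and $h\le\mu^{1/4}$. For every real invertible $B$ there is an SPD solver $A_f=A_a$ of accuracy $\varepsilon$ with*

$$\rho_{It}\ge1-e^{-\sqrt L/5}.$$

**Proof.** Let $\rho$ be the maximum of $\frac12$ and of the rates $\rho_{It}$ over these solvers. We may assume $\eta:=1-\rho>0$. Put $r=\rho^{-1/2}$. On $|w|=r$, both $|1-w|$ and $1-\rho|w|$ are at least $\eta/2$. By lemma 2.4 and the maximum principle, (2.4) holds on the whole disc $|w|\le r$ with

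$$\Theta=4c_\varepsilon\eta^{-2}.$$

The matrix $\Sigma(w)$ of lemma 3.3 is holomorphic on this disc, with $\Sigma(0)=0$ and $\Sigma(1)=\operatorname{diag}(\omega_i)$.

Set $Q=4c_0\Theta^3$ and $\nu=\lceil\log_2(4\log(2\Theta)/\eta)\rceil$. We claim that

$$\kappa_1(16Q)^\nu\ge\mu^{-1/2}. \tag{3.6}$$

Suppose not. Let $\mathcal I_1=\{1,2\}$. Given $\mathcal I_k$, take the first index whose eigenvalue is at least $Q\max_{i\in\mathcal I_k}\kappa_i$, and let $\mathcal I_{k+1}$ consist of this index and its successor. By (3.1), the eigenvalues belonging to $\mathcal I_k$ are at most $\kappa_1(16Q)^k$. Since $\kappa_n\ge\mu^{-1/2}$, the pairs $\mathcal I_1,\dots,\mathcal I_\nu$ exist, and their eigenvalues are below $\mu^{-1/2}$.

Put $r_1=r/(2\Theta)$ and $r_{k+1}=\sqrt{r_kr}$. We show by induction that

$$\|\Sigma_{\mathcal I_k}(w)\|\le\tfrac12\qquad\text{for }|w|\le r_k. \tag{3.7}$$

For $k=1$ this is the Schwarz lemma. If (3.7) holds for $k$, lemma 3.3 bounds $\|\Sigma_{\mathcal I_{k+1}}\|$ by $1/(4\Theta)$ on $|w|\le r_k$, and by $\Theta$ on $|w|\le r$. Hadamard's three circles theorem, applied to $y^*\Sigma_{\mathcal I_{k+1}}y'$ for unit vectors $y,y'$, gives (3.7) for $k+1$.

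By the choice of $\nu$,

$$\log(r/r_\nu)=2^{1-\nu}\log(2\Theta)\le\eta/2\le\log r .$$

Thus $r_\nu\ge1$, and (3.7) gives $\omega_i\le\frac12$ for $i\in\mathcal I_\nu$. This contradicts $\kappa_i<\mu^{-1/2}$ and proves (3.6).

Write $t=\log(1/\eta)$. Then $\log(16Q)=6t+O(1)$ and $\nu=t/\log2+O(\log(2+t))$. Hence (3.6) forces $t\to\infty$ and

$$L\le\Big(\frac{12}{\log2}+o(1)\Big)t^2\le25\,t^2 .$$

In particular $\rho>\frac12$, so $\rho$ is attained by one of the solvers. $\square$

Theorem 3.1 is (1.4), and theorems 3.2 and 3.4 together give (1.5).

REMARK 1. Suppose that each solve in (1.2) is replaced by $k=O(L)$ sweeps, where $\varepsilon^k\le\mu^{1/4}/20$, and that $B=S$. For $|z|\ge\frac12$ we then have $\|E_f\|,\|E_a\|\le\mu^{1/4}/5$. Equation (3.3) with $b=1$ would give $|z|\le\frac25+\frac1{25}$ for such an eigenvalue, so $\rho_{It}<\frac12$. Thus $O(L)$ sweeps per digit suffice if the solver accuracy may depend on $\mu$. By theorem 3.4, keeping it fixed costs more than any power of $L$ in the worst case, for every solver-independent $B$.

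**4. Generalizations.** A stationary linear design update with memory $q\in\mathbb R^{n'}$ has the form

$$\begin{pmatrix}p^{k+1}\\q^{k+1}\end{pmatrix}=\begin{pmatrix}p^k\\q^k\end{pmatrix}-B^{-1}\begin{pmatrix}H_pp^k+C_p^\top\lambda^{k+1}+f_p\\q^k\end{pmatrix}, \tag{4.1}$$

where $B$ now has order $n+n'$. Preconditioned heavy ball updates are an example.

THEOREM 4.1. *For (1.3), replace the design step of (1.2) by (4.1). Then theorems 3.1 and 3.4 hold for every $n'$, uniformly in $n'$. With a suitable $n'=O(n\sqrt L)$, theorem 3.2 holds for every $h$, the term $\|q\|^2$ being added to the squared norm.*

**Proof.** The new iteration is (1.2) for the problem in which $q$ is an additional design variable. It contributes $\frac12\|q\|^2$ to the objective and does not enter the constraint. So $S$ becomes $\operatorname{diag}(S,I)$, and section 2 applies with $V=[\operatorname{diag}(v_i)\ \ 0]$.

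The proof of theorem 3.1 is unchanged. The proof of theorem 3.4 uses only lemma 2.4 and the value $W=VV^\top$ at $w=1$, so it is unchanged as well.

For theorem 3.2, declare all $n$ modes active. Take $n'=(m-1)n$ and complete the groups with coordinates of $q$. Then $W=\operatorname{diag}(v_i^2\varphi_i)$ exactly, and steps 3 and 4 hold with $\delta=0$. $\square$

Without memory, theorem 3.2 does need a mesh condition.

PROPOSITION 4.2. *For (1.2) and (1.3), and for all $h$, $\mu>0$ and $B$,*

$$1-\rho_\varepsilon(B)\le c\,(h+\mu h^{-2}),$$

*where $c$ depends only on $d$ and $\varepsilon$.*

**Proof.** We may assume $\rho_\varepsilon(B)<1$. On $|w|=\frac12$, lemma 2.4 gives (2.4) with $\Theta=4c_\varepsilon$. Cauchy's estimate for the derivative at $w=0$ yields

$$|\operatorname{tr}(VB^{-1}V\,GHG)|\le32c_\varepsilon^2\|G\|^2 .$$

Take first $G=e_1e_1^\top$ and then $G=e_1e_j^\top+e_je_1^\top$. This gives $v_j^2|(B^{-1})_{jj}|\le c'$ for all $j$, with $c'$ depending only on $d$ and $\varepsilon$.

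Exact solvers are admissible, so the eigenvalues of $B^{-1}$ have real part at least $1-\rho_\varepsilon(B)$. Hence

$$1-\rho_\varepsilon(B)\le\frac1n\operatorname{tr}B^{-1}\le\frac{c'}n\sum_j\Big(\frac1{\kappa_j}+\mu\kappa_j\Big)\le c'(h+4d\mu h^{-2}).$$

The last step uses $\tau_i\ge4i^2$ and (3.1). $\square$

For $h=\mu^a$ with $0<a<\frac12$, every $B$ therefore needs a power of $1/\mu$ iterations per digit in the worst case.

**5. An example.** The slow solver in theorem 3.1 was built for the purpose. A classical solver also separates symmetric from nonsymmetric preconditioners.

Let $d=1$, and let $1/h$ be a multiple of $3$. The symmetric alternating Schwarz method solves exactly on $(0,\frac23)$, then on $(\frac13,1)$, and again on $(0,\frac23)$. Each solve replaces the error on its subinterval by the linear interpolant of the endpoint values. In the original variables this gives

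$$(I-A^{-1}C)x=\tfrac14\,x(\tfrac23)\,\Phi ,$$

where $\Phi$ is the hat function on $[0,1]$ with peak $\Phi(\frac23)=1$. This operator is self-adjoint in the energy inner product. So $A$ is SPD and has accuracy $\frac14$ on every such mesh.

PROPOSITION 5.1. *Let $A_f=A_a=A$, let $\mu$ be sufficiently small and $h\le\mu^{1/4}$. Every symmetric $B$ gives $\rho_{It}\ge1-c\mu^{1/4}$, with an absolute constant $c$. If $h\le\mu$, some nonsymmetric $B$ gives $\rho_{It}\le1-e^{-3\sqrt L}$.*

**Proof.** Let $\|\cdot\|_h$ be the discrete $L^2$ norm and $p=Cx$. Up to a positive factor, the quadratic form in lemma 2.2 is

$$t(z)=\mu\|p\|_h^2+\Big\|x+\frac{1-z}{4z-1}\,x(\tfrac23)\,\Phi\Big\|_h^2 .$$

Fix $\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$, and let $x$ be the grid function

$$x(s)=\mu^{-1/8}\psi\big(\mu^{-1/4}(s-\tfrac23)\big).$$

Both $x$ and $p$ are supported on $O(\mu^{1/4}/h)$ grid points, and $|p|\le\mu^{-5/8}\max|\psi''|$. Hence $\|x\|_h^2+\mu\|p\|_h^2=O(1)$. Consequently there are constants $c_1,c_2>0$ with

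$$t(-1)\ge c_1\mu^{-1/4},\qquad t(z)\le c_2\big(1+(1-z)^2\mu^{-1/4}\big)\quad(\tfrac12\le z\le1).$$

For small $\mu$, (2.2) fails at $1-z=3(c_2/c_1)\mu^{1/4}$. This proves the first assertion. The second follows from theorem 3.2. $\square$

**6. Conclusions.** For the Poisson control problem with fixed solver accuracy and $\mu\to0$, the results answer three questions.

- *Is there a robust symmetric replacement for $S_A$?* No. For $h\le\mu^{1/4}$, every symmetric choice needs order $\mu^{-1/2}$ iterations per digit in the worst case, even if it depends on the solver.
- *Does it pay to give up symmetry?* Yes. For $h\le\mu$, or on any mesh if memory is allowed, $\exp(O(\sqrt{\log(1/\mu)}))$ iterations per digit suffice.
- *Can a solver-independent stationary linear design update do better?* For $h\le\mu^{1/4}$, only in the constant of the exponent.

These are asymptotic statements. The preconditioner of theorem 3.2 uses the eigenbasis of $C$, and $e^{-3\sqrt L}$ exceeds $\sqrt\mu$ only for $L>36$, so we claim no gain at practical values of $\mu$. We have not determined the best constant in the exponent of (1.5) or the weakest mesh condition for theorem 3.2. Theorem 3.4 does not cover nonsymmetric preconditioners that depend on the individual solver.
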